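\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On Optimal Execution with Concave Price Impact\\ and Power-Law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buy-only execution over $N\to\infty$ periods in the nonlinear propagator model of Bouchaud et al., with impact decaying like $k^{-\gamma}$, $0<\gamma<1$. First, let the impact function be continuous, nondecreasing, unbounded and zero at the origin. For orders of size proportional to $N^\gamma$, with a suitably scaled inventory penalty and price noise, we prove that the rescaled value converges. In the limit problem a concave transform of the impact function acts on the expected \emph{future} order flow. Without noise and penalty, this is the time reversal of the other standard nonlinear model, which applies a concave function to the past order flow. Second, let the impact be $\eta u^\alpha$, $0<\alpha<1$, and let there be no noise. Then the limit is a convex program with a unique solution. Without penalty, the minimal cost of buying $X_0$ shares is asymptotic to a constant times $X_0^{1+\alpha}N^{-\alpha\gamma}$, which beats VWAP by a factor of order $N^{(1-\alpha)(1-\gamma)}$. Under a monotonicity and curvature condition satisfied by the usual power-law kernels, we also determine the global minimizers of the nonconvex discrete problem to leading order. They buy any fixed fraction $\theta<1$ of the order in isolated blocks, whose number is of order $N^\gamma$ and whose sizes and waiting times we identify.
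\end{abstract}

\begin{description}
\item[Keywords:] optimal execution, nonlinear propagator, power-law decay, square-root impact, time reversal
\end{description}

\section{Introduction}

Price impact is concave in the size of an order, and it decays like a power of the elapsed time. The propagator model of Bouchaud et al.~\cite{BGPW} combines these two facts. An order of size $u$ shifts the price $k$ periods later by $G(k)f(u)$, typically with $f(u)=\eta u^\alpha$, $G(k)\sim k^{-\gamma}$ and $\alpha,\gamma\in(0,1)$. Maitrier et al.~\cite{MLKB} summarize their findings on Tokyo Stock Exchange data by this model with $\alpha=\gamma=1/2$.

How to execute a large order in this model is much less clear, because the cost is not convex. Curato, Gatheral and Lillo~\cite{CGL} found numerically that it has many local minima, and that the best buy-only schedules consist of a few bursts separated by long pauses. Chen, Ludkovski and Vo\ss~\cite{CLV} formulated a discrete-time buy-only problem with price noise and an inventory penalty. They used neural networks to learn how its solution depends on the parameters, and they also observed bursts. They point to the evidence for power-law decay, but work with one or two exponentials in order to keep a Markovian state.

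In this article we solve the problem of~\cite{CLV} with power-law decay, to leading order in the number of periods $N$. There are two contributions.

The first is a link between the two standard models of nonlinear transient impact. In the model above, the nonlinearity acts on each order before the kernel is applied. In the model of Alfonsi, Fruth and Schied~\cite{AFS}, extended to general kernels by Abi Jaber et al.~\cite{ABDNT}, it acts after the kernel. Theorem~\ref{thm:limit} shows that, once the sizes of the individual orders are optimized, the first model turns into the second one \emph{run backward in time}, with the impact function
\begin{equation}\label{eq:h}
h(p):=\inf_{b>0}f(b)\Big(a+\frac pb\Big),\qquad p\ge0.
\end{equation}
Here $af(b)$ is the slippage per share that an order of size $b$ pays on itself. The theorem concerns buying programs and kernels with $G(k)\sim k^{-\gamma}$. It needs no concavity of $f$. It allows for adapted strategies, an inventory penalty, and price noise with a continuous scaling limit.

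The second contribution is the solution for $f(u)=\eta u^\alpha$ without noise. All asymptotically optimal schedules converge to the unique solution of a convex program (Theorem~\ref{thm:profile}), which gives the sharp asymptotics of the cost (Corollary~\ref{cor:cost}). Under a regularity condition on $G$, Theorem~\ref{thm:blocks} describes the exact minimizers on any fixed fraction $\theta<1$ of the order. They trade on a number of dates of order $N^\gamma$, and each order is asymptotically a fixed multiple of the kernel-weighted volume still to be bought. The waiting times are of order $N^{1-\gamma}$ and converge in measure, after rescaling, to an identified limit. For $\alpha=\gamma=1/2$ and no penalty, the cost of the constant-rate (VWAP) schedule is asymptotically independent of $N$, while the optimal cost decays like $N^{-1/4}$.

The linear case is well understood; see Obizhaeva and Wang~\cite{OW} and Gatheral, Schied and Slynko~\cite{GSS}. For a nonlinearity before a power-law kernel, Dang~\cite{Dang} and Curato et al.~\cite{CGL} give first-order conditions and numerical schemes. Gatheral~\cite{Gatheral} and Lee~\cite{Lee} study price manipulation in continuous time. Lee shows that every nonlinear power $f$ admits it when selling is allowed, which is one reason to consider buying programs. Muhle-Karbe, Wang and Webster~\cite{MWW} derive a different limit of the nonlinear propagator model, in which diffusive order flow leads to linear impact with stochastic liquidity. For a nonlinearity after the kernel, Hey et al.~\cite{HMMW} solve the exponential case, and \cite{ABDNT} treats general kernels under a monotonicity condition. We are not aware of an earlier result on the optimal cost or the global minimizers for concave impact before a power-law kernel, nor of the time-reversal relation.

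Some of our tools come from other fields. Convexity in the quantile function is McCann's displacement convexity~\cite{McCann}. Convexity in the positions of the particles is the classical route to equal spacing in one dimension; see Ventevogel~\cite{Ventevogel}, and Lebl\'e~\cite{Leble} for crystallization under long-range forces. In our problem the number and the masses of the particles are also unknown, and their interaction is asymmetric. The final iteration over scales is in the style of Campanato~\cite{Campanato}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:limit} states the limit theorem. Section~\ref{sec:power} treats concave power-law impact. Section~\ref{sec:concl} concludes, and the proofs are in Section~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:model}

Fix a probability space with a filtration $(\F_t)_{t\in[0,1]}$ satisfying the usual conditions. A trader must buy $X_0$ shares on the dates $n=1,\dots,N$, where date $n$ takes place at time $s_n:=(n-1)/N$. A strategy $u=(u_n)$ is admissible if each $u_n\ge0$ is $\F_{s_n}$-measurable and $\sum_nu_n=X_0$. The volume outstanding after date $n$ is $X_n:=X_0-\sum_{j\le n}u_j$. The cost and the value are
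\begin{equation}\label{eq:cost}
C_N(u):=\sum_{n=1}^N\Big\{\Big(Z^N_n+\sum_{j<n}G(n-j)f(u_j)+af(u_n)\Big)u_n+\nu_NX_n^2\Big\},
\qquad V_N:=\inf_u\E[C_N(u)].
\end{equation}
Here $Z^N_n$ is an exogenous, $\F_{s_n}$-measurable price distortion. The objective of~\cite{CLV}, with zero initial deviation and a general decay kernel, is the case $f(u)=\eta u^\alpha$, $a=G(0)/2$ and $Z_n^N=\sum_{j<n}G(n-j)\epsilon_j$.

Throughout, we fix $\gamma\in(0,1)$, $a>0$, $x>0$ and $\nu\ge0$. We write
\[
\beta:=1-\gamma,\qquad M:=N^\gamma,
\]
and make the following assumptions.
\begin{enumerate}
\item[(A1)] $f:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded, with $f(0)=0$.
\item[(A2)] $G(k)>0$ for all $k\ge1$, and $k^\gamma G(k)\to1$.
\item[(A3)] $X_0=xM$ and $\nu_N=\nu/(NM)$. There is a continuous adapted process $Z$ with $\E\sup_t|Z_t|<\infty$ and $\E\max_n|Z_n^N-Z_{s_n}|\to0$.
\end{enumerate}
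The scaling in (A3) gives all terms of~\eqref{eq:cost} the same order. For power-law $f$ without noise and penalty, the cost is homogeneous and the choice of $X_0$ is no restriction.

\begin{rem}[Stochastic resilience]
Let $\gamma<1/2$ and $G(k)=k^{-\gamma}+O(k^{-1-\gamma})$. Let $\epsilon_j=\sigma M(B_{j/N}-B_{(j-1)/N})$ for an $(\F_t)$-Brownian motion $B$. Then the noise of~\cite{CLV} satisfies (A3) with $Z_t=\sigma\int_0^t(t-s)^{-\gamma}dB_s$. Indeed, each $Z^N_n-Z_{s_n}$ is centered Gaussian with variance $O(N^{2\gamma-1})$.
\end{rem}

\subsection{The Cost per Share}

We charge each order for the impact that it has on later orders. For $y\in(0,x)$, let $n(y)$ be the first date $n$ with $u_1+\dots+u_n\ge yM$. Define
\[
\tau_N(y):=s_{n(y)},\qquad U_N(y):=u_{n(y)},\qquad P_N(y):=\sum_{k>n(y)}G(k-n(y))\,u_k .
\]
These are the time at which share number $yM$ is bought, the size of the order that contains it, and the kernel-weighted volume bought afterwards.

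\begin{lemma}\label{lem:share}
Every admissible strategy satisfies
\[
\frac{C_N(u)}M=\int_0^x\Big\{f(U_N(y))\Big(a+\frac{P_N(y)}{U_N(y)}\Big)+Z^N_{n(y)}+2\nu(x-y)\tau_N(y)\Big\}dy.
\]
\end{lemma}

\begin{proof}
The impact terms in~\eqref{eq:cost} add up to $\sum_jf(u_j)\big(au_j+\sum_{k>j}G(k-j)u_k\big)$, and $\{y:n(y)=j\}$ has length $u_j/M$. For the penalty, note that $X_n=M|\{\tau_N>t\}|$ for $s_n\le t<s_n+1/N$. Moreover, every nondecreasing $\tau:(0,x)\to[0,1]$ satisfies
\[
\int_0^1|\{\tau>t\}|^2dt=\int_0^x\!\!\int_0^x\tau(y)\wedge\tau(z)\,dz\,dy=2\int_0^x(x-y)\tau(y)\,dy.\qedhere
\]
\end{proof}

The first term of the integrand is at least $h(P_N(y))$, with $h$ from~\eqref{eq:h}. As an infimum of affine functions, $h$ is concave and upper semicontinuous. It is also nondecreasing with $h(0)=0$. Hence it is continuous, and
\begin{equation}\label{eq:hsub}
h(rp+\varepsilon)\le rh(p)+h(\varepsilon)\qquad(r\ge1,\ p,\varepsilon\ge0).
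\end{equation}

\section{The Long-Horizon Limit}\label{sec:limit}

Let $\mathcal Q$ be the set of bounded, progressively measurable rates $q\ge0$ with $\int_0^1q_t\,dt=x$. For $q\in\mathcal Q$ set
\[
p_t:=\int_t^1(s-t)^{-\gamma}q_s\,ds,
\]
and let $\hat p_t=\E[p_t\,|\,\F_t]$ denote the optional projection of $p$. Define
\[
\mathcal J(q):=\E\int_0^1\Big\{\big(h(\hat p_t)+Z_t\big)q_t+\nu\Big(\int_t^1q_s\,ds\Big)^2\Big\}dt,
\qquad v:=\inf_{q\in\mathcal Q}\mathcal J(q).
\]

\begin{theorem}\label{thm:limit}
Under (A1)--(A3), $\displaystyle\lim_{N\to\infty}N^{-\gamma}V_N=v$.
\end{theorem}

The proof is constructive. To approach the cost $\mathcal J(q)$, the trader follows the rate $q$ in isolated blocks whose sizes nearly attain the infimum in~\eqref{eq:h} at $p=\hat p_t$.

\begin{rem}[Time reversal]
Let $Z=0$ and $\nu=0$, let $q$ be deterministic, and put $\check q_t:=q_{1-t}$. Then
\[
\mathcal J(q)=\int_0^1h\Big(\int_0^t(t-s)^{-\gamma}\check q_s\,ds\Big)\check q_t\,dt .
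\]
This is the impact cost of $\check q$ in the model of~\cite{AFS,ABDNT} with a power-law kernel.
\end{rem}

\begin{rem}[Converse]
Every continuous, concave, nondecreasing and unbounded $h$ with $h(0)=0$ arises in this way. Put $f(b):=\sup_{p\ge0}h(p)/(a+p/b)$. Then $f$ is nondecreasing and unbounded, and $f(b)/b$ is nonincreasing. If $h(p)\le A+Bp$ for all $p$, with $A,B>0$, then the choice $b=A/(aB)$ gives $f(b)\le A/a$ and $f(b)(a+p/b)\le A+Bp$. As $h$ is the infimum of these lines, $f$ satisfies (A1) and~\eqref{eq:h}.
\end{rem}

\section{Solution for Concave Power-Law Impact}\label{sec:power}

In this section we assume, besides (A2) and (A3), that
\begin{equation}\label{eq:power}
f(u)=\eta u^\alpha\quad\text{with }\eta>0,\ 0<\alpha<1,\qquad\text{and}\qquad Z^N=0.
\end{equation}
Then $C_N$ is a deterministic continuous function on a simplex. So it has a minimizer, and we may take the filtration to be trivial. For $p>0$ the infimum in~\eqref{eq:h} is attained at $b=\omega p$, and $h(p)=\bar\eta p^\alpha$, where
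\[
\omega:=\frac{1-\alpha}{a\alpha},\qquad \bar\eta:=\frac{\eta\,a^{1-\alpha}}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.
\]

\subsection{Optimal Execution Profiles}

Let $\mathcal T$ be the convex set of nondecreasing maps $\tau:(0,x)\to[0,1]$, identified when they agree almost everywhere. With the convention $0^{-\gamma}=\infty$, put
\[
P_\tau(y):=\int_y^x\big(\tau(z)-\tau(y)\big)^{-\gamma}dz,\qquad
J(\tau):=\int_0^x\big\{\bar\eta P_\tau(y)^\alpha+2\nu(x-y)\tau(y)\big\}dy .
\]

\begin{theorem}\label{thm:profile}
Assume (A2), (A3) and~\eqref{eq:power}. Then $J$ is convex and has a unique minimizer $\tau^*$ in $\mathcal T$. This minimizer is strictly increasing, and $J(\tau^*)=v$. For every sequence of schedules $u^N$ with $C_N(u^N)/V_N\to1$, we have $\tau_N\to\tau^*$ at all continuity points of $\tau^*$.
\end{theorem}

After rescaling $y$, the profile $\tau^*$ depends only on $\alpha$, $\gamma$ and the single combination $\nu x^{1-\alpha}/\bar\eta$ of the other parameters. For $x=1$, let $\mathfrak c(\alpha,\gamma):=\min_{\tau\in\mathcal T}\int_0^1P_\tau^\alpha\,dy$. The bound $P_\tau(y)\ge1-y$ and the choice $\tau(y)=y$ give
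\[
\frac1{1+\alpha}\le\mathfrak c(\alpha,\gamma)\le\frac{\beta^{-\alpha}}{1+\alpha\beta}.
\]
Theorems~\ref{thm:limit} and~\ref{thm:profile}, homogeneity, and a direct summation for VWAP yield the following.

\begin{cor}\label{cor:cost}
Assume (A2) and~\eqref{eq:power}, and let $\nu=0$. For any $X_0>0$, the minimal cost and the cost of the schedule $u_n\equiv X_0/N$ satisfy
\[
V_N\sim\bar\eta\,\mathfrak c(\alpha,\gamma)\,X_0^{1+\alpha}N^{-\alpha\gamma},\qquad
C_N^{\mathrm{VWAP}}\sim\frac{\eta\,X_0^{1+\alpha}N^{1-\alpha-\gamma}}{(1-\gamma)(2-\gamma)} .
\]
\end{cor}

\begin{rem}[The scheme of~\cite{CGL}]\label{rem:CGL}
With piecewise constant rates on $N$ subintervals of $[0,T]$, the continuous-time cost in~\cite{CGL} equals $(T/N)^{1-\alpha-\gamma}C_N(u)$, where
\[
a=\frac1{(1-\gamma)(2-\gamma)},\qquad G(k)=a\big((k+1)^{2-\gamma}-2k^{2-\gamma}+(k-1)^{2-\gamma}\big).
\]
Its minimum over buying programs therefore tends to zero under grid refinement, at the exact rate $N^{-(1-\alpha)(1-\gamma)}$.
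\end{rem}

\subsection{Sizes and Waiting Times of the Optimal Orders}

To describe the exact minimizers we need more regularity of the kernel.
\begin{enumerate}
\item[(A4)] $G$ is strictly decreasing on $k\ge1$, and there are $c,C>0$ such that, for all large $k$,
\[
ck^{-2}\le\log\frac{G(k-1)G(k+1)}{G(k)^2}\le Ck^{-2}.
\]
\end{enumerate}
This holds for $(k+k_0)^{-\gamma}$ and $(k^2+k_0^2)^{-\gamma/2}$ with $k_0\ge0$, and for the kernel of Remark~\ref{rem:CGL}.

For each $N$, take any global minimizer of $C_N$. Let $t_1<\dots<t_K$ be the dates on which it trades, and let $b_1,\dots,b_K>0$ be the sizes of these orders, which we call \emph{blocks}. All other dates are called \emph{idle}. Put
\[
P_i:=\sum_{k>i}G(t_k-t_i)b_k,\qquad D_i:=\sum_{k<i}G(t_i-t_k)\,\eta b_k^\alpha,\qquad W(y):=\omega P_{\tau^*}(y).
\]
Let $i(y)$ be the index of the block that contains share number $yM$. The waiting time after this block is $\Delta_N(y):=t_{i(y)+1}-t_{i(y)}$, with $t_{K+1}:=t_K$.

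\begin{theorem}\label{thm:blocks}
Assume (A2)--(A4) and~\eqref{eq:power}. Fix $\theta\in(0,1)$, and let $I$ be the largest index with $b_1+\dots+b_I\le\theta X_0$. Then the following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] \emph{Isolated blocks.} There are $c,C>0$ such that, for all large $N$ and all $i\le I$,
\[
c\le b_i\le C,\qquad t_{i+1}-t_i\ge cN^{(1-\gamma)/(1+\gamma)}.
\]
\item[(ii)] \emph{Sizes and number.} We have $\max_{i\le I}|b_i-\omega P_i|\to0$ and $U_N\to W$ almost everywhere on $(0,x)$. Moreover,
\[
N^{-\gamma}I\longrightarrow\int_0^{\theta x}\frac{dy}{W(y)}\in(0,\infty).
\]
\item[(iii)] \emph{Feedback form.} If $\nu=0$, then uniformly in $i\le I$,
\[
a\eta b_i^\alpha=(1-\alpha)\Big((1+\alpha)\frac{V_N}{X_0}-D_i\Big)+o(1).
\]
\item[(iv)] \emph{Waiting times.} The derivative $\dot\tau^*$ is positive almost everywhere, and
\[
N^{\gamma-1}\Delta_N\longrightarrow W\dot\tau^*\qquad\text{in measure on }(0,x).
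\]
\end{enumerate}
\end{theorem}

Part (iii) has a simple reading. The trader sets a target level equal to $1+\alpha$ times the average cost per share. Each block is sized so that its own slippage covers the fraction $1-\alpha$ of the distance from the current price deviation to that level. Since $D_1=0$, the first block is asymptotically the largest.

Part (iv) says that a typical waiting time equals the block size divided by the limiting speed of trading. In particular, it rules out schedules that place their blocks in clusters. This cannot be read off from Theorem~\ref{thm:profile}, because the local arrangement of the blocks need not affect the cost to leading order.

\section{Conclusion}\label{sec:concl}

For buying programs under long-memory decay, a nonlinearity before the kernel becomes, in the limit, a concave nonlinearity after the time-reversed kernel. For concave power-law impact without noise, this reduces the nonconvex execution problem to one convex program. Under (A4), the solution of that program determines the number, the sizes and the spacing of the optimal orders.

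We have not proved a rate of convergence for the value, and we do not count the blocks that buy the last $o(X_0)$ shares. With noise we identify the limiting value but not the structure of the exact minimizers. Summable kernels, including the exponential ones used in the experiments of~\cite{CLV}, are outside our assumptions.

\section{Proofs}\label{sec:proofs}

Below, $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line. We begin with a lemma on the kernel, which is needed only for Theorem~\ref{thm:blocks}. Put
\[
\Xi(d,d'):=\big(d^{-\gamma/2}-d'^{-\gamma/2}\big)^2,\qquad
\bar G(d,d'):=\tfrac12\Big(G\big(\lfloor\tfrac{d+d'}2\rfloor\big)+G\big(\lceil\tfrac{d+d'}2\rceil\big)\Big).
\]

\begin{lemma}\label{lem:kernel}
Assume (A2) and (A4), and fix $0<g_0<g_1$.
\begin{enumerate}
\item[(a)] For all $k\ge1$, $ck^{-1-\gamma}\le G(k)-G(k+1)\le Ck^{-1-\gamma}$.
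\item[(b)] For all sufficiently large integers $d,d'$ and all $g,g'\in(0,g_1]$,
\[
\sqrt{gg'}\,\bar G(d,d')\le\frac{gG(d)+g'G(d')}2-c\,\mathbf 1_{\{g,g'\ge g_0\}}\Xi(d,d')+C(d+d')^{-2-\gamma}.
\]
\item[(c)] For positive arguments, $\Xi(d_1+d_2,d_1'+d_2')\le\Xi(d_1,d_1')+\Xi(d_2,d_2')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (A2), $\log(G(k)/G(k+1))\to0$. Summing the inequalities in (A4) shows that this quantity is of exact order $1/k$ for large $k$. Strict monotonicity covers the remaining $k$.

(b) Let $d\le d'$ and $\bar d=(d+d')/2$. Let $\tilde G$ be the log-linear interpolation of $G$. Since $\cosh z=1+O(z^2)$, part (a) gives $\bar G(d,d')\le\tilde G(\bar d)+C(d+d')^{-2-\gamma}$. Next,
\[
\frac{gG(d)+g'G(d')}2-\sqrt{gg'}\,\tilde G(\bar d)
=\frac12\Big(\sqrt{gG(d)}-\sqrt{g'G(d')}\Big)^2+\sqrt{gg'}\Big(\sqrt{G(d)G(d')}-\tilde G(\bar d)\Big),
\]
and both terms on the right are nonnegative by (A4).

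Now suppose $g,g'\ge g_0$. If $d'\ge C_0d$ for a large constant $C_0$, the first term is at least $cd^{-\gamma}\ge c\,\Xi(d,d')$. Otherwise we use that $\log G(k)-ck^2/d'^2$ is a convex sequence on $[d,d']$. This bounds the second term from below by
\[
cd^{-2-\gamma}\big((d'-d)^2-1\big)^+\ge c\,\Xi(d,d')-C(d+d')^{-2-\gamma}.
\]

(c) We may assume $d:=d_1+d_2\le d':=d_1'+d_2'$. For some $k\in\{1,2\}$ we have $d_k/d_k'\le d/d'$, and also $d_k\le d$. Since $\Xi(d,d')=d^{-\gamma}(1-(d/d')^{\gamma/2})^2$, it follows that $\Xi(d_k,d_k')\ge\Xi(d,d')$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:limit}:}
\emph{Upper bound.} Fix $q\in\mathcal Q$ and $\varepsilon>0$. The process $\hat p$ is bounded and $h$ is continuous. By compactness, there are a finite set $S\subset(0,\infty)$ and a progressive $S$-valued process $w$ with $f(w_t)(a+\hat p_t/w_t)\le h(\hat p_t)+\varepsilon$. Since $w$ and $q$ are adapted, we may replace $\hat p$ by $p$ under the expectation, and obtain
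\begin{equation}\label{eq:w}
\E\int_0^1f(w_t)\Big(a+\frac{p_t}{w_t}\Big)q_t\,dt\le\E\int_0^1h(\hat p_t)q_t\,dt+2\varepsilon x .
\end{equation}
There is slack of $\varepsilon x$ in this inequality. Adapted step processes on deterministic partitions are dense in the progressive $L^2$ processes, and they can be projected onto $S$. So we may assume that $w$ in~\eqref{eq:w} is an $S$-valued step process of this kind.

Define the backlog $\ell_n:=M\int_0^{s_n}q_t\,dt-\sum_{j<n}u_j$, and set
\[
u_n:=w_{s_n}\mathbf 1_{\{\ell_n\ge\max S\}}\quad(n<N),\qquad u_N:=X_{N-1}.
\]
The backlog grows by at most $CM/N\to0$ per period. For large $N$ we therefore have $0\le\ell_n\le\max S+CM/N$. It follows that $u$ is admissible, that $u_N\le C$, and that the nonzero orders before date $N$ are at least $cN/M$ periods apart. Hence, for each date $n<N$ with $u_n>0$ and each $\delta\in(0,1]$, the other such orders within $\delta N$ periods of $n$ satisfy
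\begin{equation}\label{eq:near}
\sum_{j}G(|n-j|)\le C\sum_{1\le k\le C\delta M}(kN/M)^{-\gamma}\le C\delta^\beta .
\end{equation}
In the same way, the impact terms that involve $u_N$ are $O(1)$.

On every path, the measures $\mu_N:=M^{-1}\sum_{n<N}u_n\delta_{s_n}$ converge weakly to $q_t\,dt$. The remaining impact terms in $C_N(u)/M$ equal
\[
a\int f(w_t)\,\mu_N(dt)+\iint_{t<s}MG(N(s-t))\,\frac{f(w_t)}{w_t}\,\mu_N(dt)\,\mu_N(ds).
\]
On $\{s-t>\delta\}$ the kernel converges uniformly to $(s-t)^{-\gamma}$. By~\eqref{eq:near}, the rest of the double integral is at most $C\delta^\beta$. So this expression converges boundedly to $\int_0^1f(w_t)(a+p_t/w_t)q_t\,dt$. The noise and penalty terms converge in $L^1$ by (A3). Thus $\limsup V_N/M\le\mathcal J(q)+2\varepsilon x$, and hence $\limsup V_N/M\le v$.

\emph{Lower bound.} Fix $\varepsilon\in(0,1/2)$ and put $s:=1-\varepsilon$. Let $N$ be large and let $u$ be admissible with $\E C_N(u)\le(v+1)M$. We construct a rate in $\mathcal Q$ whose cost is not much larger than $\E C_N(u)/M$.

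We first make the end of the schedule known at time $s$. Keep the orders with $s_n\le s$. Replace the others by a continuation that minimizes the cost~\eqref{eq:cost} without its $Z^N$ term. This is a continuous function on a compact set, so the minimizer can be chosen as a Borel function of the earlier orders. The replacement increases $\E C_N(u)/M$ by at most $x\,\E[\operatorname{osc}_{[s,1]}Z]+o(1)$. We keep the notation $u$ for the new strategy. Now $\tau_N(y)$ and $U_N(y)$ are $\F_{\tau_N(y)\wedge s}$-measurable.

Next define
\[
\tilde\tau(y):=\tau_N(y)-\varepsilon\big(\tau_N(y)-s\big)^++\varepsilon^2y/x .
\]
Then $\tau_N(y)\wedge s\le\tilde\tau(y)\le1$ and $|\tilde\tau-\tau_N|\le\varepsilon^2$. So $\tilde\tau(y)$ is a stopping time, and $U_N(y)$ is measurable with respect to $\mathcal G_y:=\F_{\tilde\tau(y)}$. For $z>y$,
\begin{equation}\label{eq:stretch}
\tilde\tau(z)-\tilde\tau(y)\ge(1-\varepsilon)\big(\tau_N(z)-\tau_N(y)\big)+\varepsilon^2(z-y)/x .
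\end{equation}
Hence $t\mapsto|\{\tilde\tau\le t\}|$ is adapted and Lipschitz with constant $x/\varepsilon^2$, and its derivative $q$ belongs to $\mathcal Q$. For this rate,
\[
p_{\tilde\tau(y)}=\tilde P(y):=\int_y^x\big(\tilde\tau(z)-\tilde\tau(y)\big)^{-\gamma}dz\le C_\varepsilon,
\qquad \hat p_{\tilde\tau(y)}=\E[\tilde P(y)\,|\,\mathcal G_y].
\]

Choose $\delta>0$ with $\int_0^\delta(\varepsilon^2z/x)^{-\gamma}dz\le\varepsilon$, and put $r_\varepsilon:=(1+\varepsilon)(1-\varepsilon)^{-\gamma}$. On the event $\{U_N(y)<\delta M\}$, every $z\ge y+\delta$ is bought $k:=n(z)-n(y)\ge1$ periods later than $y$. By~\eqref{eq:stretch} and (A2), for large $N$ and uniformly in $k$,
\[
\big(\tilde\tau(z)-\tilde\tau(y)\big)^{-\gamma}\le\min\big\{(1-\varepsilon)^{-\gamma}Mk^{-\gamma},\ (\varepsilon^2\delta/x)^{-\gamma}\big\}\le r_\varepsilon MG(k).
\]
Integrating over $z$ gives $\tilde P(y)\le r_\varepsilon P_N(y)+\varepsilon$ on this event, which belongs to $\mathcal G_y$. Then~\eqref{eq:hsub} and~\eqref{eq:h} yield
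\[
h\big(\hat p_{\tilde\tau(y)}\big)\le r_\varepsilon\,\E\Big[f(U_N(y))\Big(a+\frac{P_N(y)}{U_N(y)}\Big)\,\Big|\,\mathcal G_y\Big]+h(\varepsilon).
\]
The same inequality holds on the complementary event, because $af(\delta M)\ge h(C_\varepsilon)$ for large $N$.

We integrate over $y$, take expectations and apply Lemma~\ref{lem:share}. The expected impact part of $C_N(u)/M$ is bounded independently of $\varepsilon$. The noise and penalty terms are controlled by $|\tilde\tau-\tau_N|\le\varepsilon^2$ and (A3). For the original strategy $u$ we obtain
\begin{equation}\label{eq:compare}
v\le\mathcal J(q)\le\E C_N(u)/M+\varrho(\varepsilon)+o(1),
\end{equation}
where $\varrho(\varepsilon)\to0$ as $\varepsilon\to0$, and the error terms do not depend on $u$. Hence $\liminf V_N/M\ge v$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:profile}:}
The rates $q\in\mathcal Q$ correspond to those $\tau\in\mathcal T$ whose difference quotients are bounded away from zero, and then $\mathcal J(q)=J(\tau)$. For general $\tau$, the map $\tau_\varepsilon(y):=(1-\varepsilon)\tau(y)+\varepsilon y/x$ is of this kind, and $P_{\tau_\varepsilon}\le(1-\varepsilon)^{-\gamma}P_\tau$. Thus $\inf_{\mathcal T}J=v$.

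By Helly's theorem, $\mathcal T$ is sequentially compact for almost everywhere convergence. By Fatou's lemma, $J$ is lower semicontinuous. So a minimizer exists. Every minimizer $\tau$ is strictly increasing, since otherwise $P_\tau=\infty$ on an interval. It also satisfies $\tau(0+)=0$, since otherwise $(\tau-\tau(0+))/(1-\tau(0+))$ would have a strictly smaller cost.

Let $\tau=(1-r)\tau_0+r\tau_1$ with $0<r<1$. The inequality between arithmetic and geometric means, applied to the increments of $\tau_0$ and $\tau_1$, and H\"older's inequality give
\[
P_\tau\le P_{\tau_0}^{1-r}P_{\tau_1}^r,\qquad\text{hence}\qquad P_\tau^\alpha\le(1-r)P_{\tau_0}^\alpha+rP_{\tau_1}^\alpha .
\]
So $J$ is convex. If $\tau_0$ and $\tau_1$ are both minimizers, equality must hold almost everywhere. This forces $\tau_0(z)-\tau_0(y)=\tau_1(z)-\tau_1(y)$ for almost all $y<z$. Both maps start at zero, so $\tau_0=\tau_1$.

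Finally, let $C_N(u^N)/V_N\to1$, so that $C_N(u^N)/M\to v$. Apply the construction leading to~\eqref{eq:compare}, with $\varepsilon=\varepsilon_N\to0$ slowly. The replacement of the last orders is unnecessary, since the schedules are deterministic. We obtain maps $\tilde\tau_N$ with $J(\tilde\tau_N)\to v$ and $\sup|\tilde\tau_N-\tau_N|\to0$. By lower semicontinuity, every limit point of $(\tau_N)$ equals $\tau^*$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:blocks}:}
Dividing the cost by $\eta$ and changing $\nu$, we may assume $\eta=1$. Let $N$ be large. Fix $\theta'\in(\theta,1)$ and define $I'$ like $I$, with $\theta'$ in place of $\theta$. Write $V_N=A+R$, where $A$ is the impact cost and $R$ the penalty. They are homogeneous of degrees $1+\alpha$ and $2$ in the block sizes, and $V_N\le CM$ by Theorem~\ref{thm:limit}. For a date $n$, put
\[
P(n):=\sum_{t_k>n}G(t_k-n)b_k,\qquad F(n):=\sum_{t_k<n}G(n-t_k)b_k^\alpha+2\nu_N\sum_{1\le l<n}X_l .
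\]
Then $P_i=P(t_i)$, and we write $F_i:=F(t_i)$.

\emph{Step 1: Removing a block.} The first-order condition in the positive sizes gives a multiplier $\lambda$ such that, for all $i\le K$,
\begin{equation}\label{eq:foc}
\psi(b_i,P_i)+F_i=\lambda,\qquad\text{where }\psi(b,p):=a(1+\alpha)b^\alpha+\alpha b^{\alpha-1}p .
\end{equation}
By Euler's identity, $\lambda X_0=(1+\alpha)A+2R$. So $\lambda\le C$, and hence $b_i\le C$ and $F_i\le C$ for all $i\le K$.

Removing block $i$ lowers the cost by $ab_i^{1+\alpha}+b_i^\alpha P_i+b_iF_i-\nu_N(t_i-1)b_i^2$, and it increases neither $A$ nor $R$. Multiplying the other blocks by $X_0/(X_0-b_i)$ restores the volume and raises the cost by at most $\lambda b_i+Cb_i^2/M$. Optimality gives
\[
ab_i^\alpha+b_i^{\alpha-1}P_i+F_i\le\lambda+Cb_i/M.
\]
Inserting~\eqref{eq:foc}, we find
\begin{equation}\label{eq:remove}
\omega P_i\le(1+C/M)\,b_i .
\end{equation}
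For $i\le I'$ we also have $P_i\ge G(N)(1-\theta')X_0\ge c$. Thus $b_i$ and $P_i$ lie in $[c,C]$ for $i\le I'$. Consequently, $I$ and $I'-I$ lie in $[cM,CM]$.

\emph{Step 2: Moving an idle date.} We claim that
\begin{equation}\label{eq:sep}
t_k-t_i\ge cN\Big(\frac{k-i}M\Big)^{2/(1+\gamma)}\qquad(1\le i<k\le I').
\end{equation}
Since $cI^2G(t_I)\le A\le CM$, we have $t_I\ge cN$. As $I=o(N)$, there are at least $cN$ idle dates before $t_I$.

Deleting an idle date moves all later blocks one period earlier and does not increase the penalty. A pair of blocks at distance $d$ encloses at most $d-1$ idle dates, and $(d-1)(G(d-1)-G(d))\le CG(d)$ by Lemma~\ref{lem:kernel}(a). So the cost increases caused by the individual deletions add up to at most $CA$. Hence some idle date can be deleted at a cost of at most $CM/N$.

After this deletion, insert an idle date right after block $j:=\lfloor(i+k)/2\rfloor$. The new schedule is admissible. The insertion raises the penalty by at most $\nu_NX_0^2\le CM/N$. It moves apart at least $(k-i)^2/4$ pairs of blocks with indices in $[i,k]$. By Lemma~\ref{lem:kernel}(a), it therefore lowers the impact cost by at least $c(k-i)^2(t_k-t_i)^{-1-\gamma}$. By optimality, this is at most $CM/N=CM^2N^{-1-\gamma}$. This proves~\eqref{eq:sep} and part~(i).

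Put $L_0:=\lfloor c_0N^{\beta/(1+\gamma)}\rfloor$, with $c_0>0$ so small that $t_{i+1}-t_i\ge2L_0$ for all $i<I'$.

\emph{Step 3: A H\"older estimate.} Let $\Gamma(L):=M(L/N)^{(1+\gamma)/2}$. For $i\le I$, the other blocks within distance $L$ of $t_i$ have total volume at most $C\Gamma(L)$. This follows from~\eqref{eq:sep} if $L<t_{I'}-t_I$. Otherwise $L\ge cN$, and $X_0\le C\Gamma(L)$. Since $\Gamma(L_0)\ge c$, the same bound holds for all blocks within distance $L$ of the idle date $t_i+L_0$.

Let $n<n'$ be two dates of these two kinds, and put $L=n'-n$. Note that $\ell^{-\gamma}\Gamma(\ell)=(\ell/N)^{\beta/2}$. Summing over dyadic distances $\ell\le4L$, we see that the blocks within $2L$ of $n$ contribute at most $C(L/N)^{\beta/2}$ to each of $P(n)$ and $P(n')$. By Lemma~\ref{lem:kernel}(a), the remaining blocks contribute at most
\[
C\sum_{\text{dyadic }\ell\ge L}\frac L\ell\Big(\frac\ell N\Big)^{\beta/2}\le C\Big(\frac LN\Big)^{\beta/2}
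\]
to $|P(n)-P(n')|$. The impact part of $F$ is treated in the same way, using $b_k^\alpha\le Cb_k$ for $k\le I$. Its penalty part changes by at most $CL/N$. Therefore
\begin{equation}\label{eq:holder}
|P(n)-P(n')|+|F(n)-F(n')|\le C\big((n'-n)/N\big)^{\beta/2}.
\end{equation}

\emph{Step 4: Inserting a block.} Let $i\le I$. Add a block of size $b=\omega P_i$ at the idle date $n=t_i+L_0$, and multiply all old blocks by $1-b/X_0$. The cost changes by at most
\[
ab^{1+\alpha}+b^\alpha P(n)+bF(n)-\lambda b+C/M,
\]
and this must be nonnegative. We have $ab^\alpha+b^{\alpha-1}P_i=\psi(b,P_i)$ for this choice of $b$. So~\eqref{eq:foc} and~\eqref{eq:holder} give
\[
\psi(b_i,P_i)\le\psi(\omega P_i,P_i)+o(1),
\]
uniformly in $i\le I$. On the convex set $\{c\le b\le C,\ 0\le\omega p\le2b\}$ we have
\[
\partial_b\psi=a\alpha b^{\alpha-2}\big((1+\alpha)b-\alpha\omega p\big)\ge c,\qquad|\partial_p\psi|\le C .
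\]
Together with~\eqref{eq:remove}, this shows that $\max_{i\le I}|b_i-\omega P_i|\to0$. By~\eqref{eq:foc}, it also shows that
\begin{equation}\label{eq:lip}
|b_i-b_k|\le C\big(|P_i-P_k|+|F_i-F_k|\big)\qquad(i,k\le I).
\end{equation}
If $\nu=0$, then $F_i=D_i$ and $\lambda=(1+\alpha)V_N/X_0$. Since $\psi(b,b/\omega)=ab^\alpha/(1-\alpha)$, part~(iii) follows from~\eqref{eq:foc}.

Now let $y<\theta x$ be a continuity point of $\tau^*$, and write
\[
P_N(y)=\int_{\{z:\,i(z)>i(y)\}}MG\big(N(\tau_N(z)-\tau_N(y))\big)\,dz .
\]
By~\eqref{eq:sep}, the integrand is at most $C(z-y)^{-2\gamma/(1+\gamma)}$, which is integrable. Theorem~\ref{thm:profile} and dominated convergence give $P_N(y)\to P_{\tau^*}(y)$. Hence $U_N(y)\to W(y)$, and $c\le W\le C$ almost everywhere on $(0,\theta x)$. Uniformly in $y\le\theta x$,
\begin{equation}\label{eq:count}
\frac{i(y)}M=\int_0^y\frac{dz}{U_N(z)}+O(1/M)\longrightarrow\Sigma(y):=\int_0^y\frac{dz}{W(z)} .
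\end{equation}
As $\theta$ was arbitrary, this proves part~(ii).

\emph{Step 5: Mean-square variation of the sizes.} For $m\ge1$ and $1\le i\le I-m$, define
\[
Y_i^m:=\Big(\frac{t_{i+m}-t_i}{mN/M}\Big)^{-\gamma/2},\qquad H:=\frac1M\sum_{i=1}^{I-1}(Y_i^1)^2 .
\]
By Jensen's inequality, $\sum_{i\le I-m}(Y_i^m)^2\le MH$. From now on let $m\le I/4$, and put
\[
\rho:=m/M,\qquad e_i:=|b_{i+m}-b_i|,\qquad\zeta:=\min\{\beta/4,\gamma/2\}.
\]
Sums over $i$ in this step run over $1\le i\le I-m$. Since $G$ is decreasing,
\[
(P_i-P_{i+m})^+\le C\sum_{k=1}^mG(t_{i+k}-t_i)\le\frac CM\sum_{k=1}^m\Big(\frac kM\Big)^{-\gamma}(Y_i^k)^2 .
\]
So $\sum_i(P_i-P_{i+m})^+\le CMH\rho^\beta$. The signed sum $\sum_i(P_i-P_{i+m})$ telescopes to $O(m)$. Hence $\sum_i|P_i-P_{i+m}|\le CM(1+H)\rho^\beta$.

The same bound holds for $F$, because
\[
(F_{i+m}-F_i)^+\le C\sum_{k=1}^mG(t_{i+m}-t_{i+m-k})+C\,\frac{t_{i+m}-t_i}N
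\]
and $\sum_i(t_{i+m}-t_i)\le mN$. By~\eqref{eq:lip} and~\eqref{eq:holder}, we obtain
\[
\frac1M\sum_ie_i\le C(1+H)\rho^\beta,\qquad\frac1M\sum_ie_i^{2/\beta}\le C\rho .
\]
For every $z>0$ we have $e_i^2\le ze_i+z^{2-2/\beta}e_i^{2/\beta}$. The choice $z=\rho^{\beta/4}$ gives
\begin{equation}\label{eq:var}
\frac1M\sum_ie_i^2\le C(1+H)\rho^{\beta+\zeta}.
\end{equation}

\emph{Step 6: Averaging the schedule with its shift.} For $1\le j\le K-m$, put
\[
j^+:=j+m,\qquad j^-:=\begin{cases}j,&j\le I-m,\\ j+m,&j>I-m.\end{cases}
\]
Both maps are strictly increasing, so each of them selects a subschedule with impact cost at most $A$. We build a competitor whose $j$-th block has
\[
\text{size }\ \hat b_j:=\sqrt{b_{j^-}b_{j^+}}\qquad\text{and date }\ \tfrac12(t_{j^-}+t_{j^+}).
\]
A fair coin decides whether all these dates are rounded down or all are rounded up. The rounded dates are distinct and lie in $\{1,\dots,N\}$.

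We first estimate the impact cost $\hat A$ of the competitor. We have $\hat b_j^{1+\alpha}\le\frac12(b_{j^-}^{1+\alpha}+b_{j^+}^{1+\alpha})$. For $j<l$, put $d^\pm:=t_{l^\pm}-t_{j^\pm}$ and $g^\pm:=b_{j^\pm}^\alpha b_{l^\pm}$. The expected interaction of the new blocks $j$ and $l$ is $\sqrt{g^-g^+}\,\bar G(d^-,d^+)$. If $j>I-m$, it equals the interaction in either subschedule. If $j\le I-m$, then $d^\pm\ge2L_0$ and Lemma~\ref{lem:kernel}(b) applies. If also $l\le I-m$, then $g^\pm\ge c$. The error terms from that lemma add up to at most
\[
C\sum_{j\le I-m}\ \sum_{d\ge t_{j+1}-t_j}d^{-2-\gamma}\le\frac C{L_0}\sum_{j<I}(t_{j+1}-t_j)^{-\gamma}=\frac{CM^{-\beta}}{L_0}\,MH\le CMH\rho^{\beta+\zeta},
\]
since $L_0\ge cM^\zeta$ and $\rho\ge1/M$. With $\Xi_{j,l}:=\Xi(t_l-t_j,\,t_{l+m}-t_{j+m})$, we conclude that
\begin{equation}\label{eq:Ahat}
\E\hat A\le A-c\sum_{j<l\le I-m}\Xi_{j,l}+CMH\rho^{\beta+\zeta}.
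\end{equation}

Next we estimate its penalty and its volume. The new block $j$ is bought no later than $t_{j+m}$, and $\hat b_j\le\frac12(b_{j^-}+b_{j^+})$. So the new volume bought after date $n$ is at most $X_n+Cm$, and the new penalty is at most $R+Cm$. The total volume $\hat X$ satisfies
\[
(1-\theta)X_0\le\hat X\le X_0,\qquad X_0-\hat X\le Cm+C\sum_{i\le I-m}e_i^2 .
\]
Multiplying all new blocks by $X_0/\hat X$ gives an admissible schedule and multiplies the cost by at most $(X_0/\hat X)^2$. By optimality, the cost before this rescaling is at least $V_N(\hat X/X_0)^2\ge V_N-C(X_0-\hat X)$, for both outcomes of the coin. Comparing with~\eqref{eq:Ahat} and using~\eqref{eq:var}, we get
\[
\frac1M\sum_{j<l\le I-m}\Xi_{j,l}\le C(1+H)\rho^{\beta+\zeta}.
\]

For $i\le I-2m$ and $1\le k\le m$, Lemma~\ref{lem:kernel}(c) gives $\Xi_{i,i+m}\le\Xi_{i,i+k}+\Xi_{i+k,i+m}$, where $\Xi_{l,l}:=0$. When we sum over $i$ and $k$, each pair appears at most twice on the right. Moreover, $m\,\Xi_{i,i+m}=\rho^\beta(Y_i^m-Y_{i+m}^m)^2$. Hence
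\begin{equation}\label{eq:scale}
\frac1M\sum_{i\le I-2m}\big(Y_i^m-Y_{i+m}^m\big)^2\le C(1+H)\rho^\zeta .
\end{equation}

\emph{Step 7: Iteration over scales.} The number $Y_i^{2m}$ lies between $Y_i^m$ and $Y_{i+m}^m$. Let $m\le I/4$ be a power of two. Apply~\eqref{eq:scale} at the scales $1,2,4,\dots,m/2$, once to nested windows with the common left endpoint $i$ and once to nested windows with the common right endpoint $i+m$. Minkowski's inequality and a geometric series give
\begin{equation}\label{eq:camp}
\frac1M\sum_{i\le I-m}\Big\{\big(Y_i^1-Y_i^m\big)^2+\big(Y_{i+m-1}^1-Y_i^m\big)^2\Big\}\le C(1+H)\rho^\zeta .
\end{equation}
Every index in $\{1,\dots,I-1\}$ has the form $i$ or $i+m-1$ with $1\le i\le I-m$. Therefore
\[
H\le\frac4M\sum_{i\le I-m}(Y_i^m)^2+C(1+H)\rho^\zeta .
\]
Choose $m$ with $\rho\in[\rho_1/2,\rho_1]$, where $\rho_1$ is a constant so small that $C\rho_1^\zeta\le1/2$. By~\eqref{eq:sep}, the $Y_i^m$ are then bounded. It follows that $H\le C$.

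It suffices to prove (iv) on $(0,\theta''x)$ for $\theta''<\theta$. It also suffices to do so along subsequences on which $2^{\lfloor\log_2M\rfloor}/M$ converges, say to $\rho_0$. Let $\rho=2^{-k}\rho_0$ be small, and choose powers of two $m$ with $m/M\to\rho$. Put $y_\rho:=\Sigma^{-1}(\Sigma(y)+\rho)$. The map $\Sigma$ is bi-Lipschitz on $[0,\theta x]$. So for almost every $y<\theta''x$, both $y$ and $y_\rho$ are continuity points of $\tau^*$. By~\eqref{eq:count} and Theorem~\ref{thm:profile},
\[
Y^m_{i(y)}\longrightarrow Y_\rho(y):=\Big(\frac{\tau^*(y_\rho)-\tau^*(y)}\rho\Big)^{-\gamma/2}.
\]
Each block occupies a $y$-interval of length at most $C/M$. Hence $H\le C$, Fatou's lemma and~\eqref{eq:camp} give
\[
\int_0^{\theta''x}Y_\rho(y)^2\,dy\le C,\qquad
\limsup_{N\to\infty}\int_0^{\theta''x}\big(Y^1_{i(y)}-Y^m_{i(y)}\big)^2dy\le C\rho^\zeta .
\]
As $\rho\to0$, Lebesgue's differentiation theorem gives $Y_\rho\to(W\dot\tau^*)^{-\gamma/2}\in(0,\infty]$ almost everywhere. By the first bound and Fatou's lemma, this limit is finite almost everywhere. So $\dot\tau^*>0$ almost everywhere. By the second bound,
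\[
Y^1_{i(y)}=\big(N^{\gamma-1}\Delta_N(y)\big)^{-\gamma/2}
\]
converges in measure to the same limit. This proves part~(iv). \qed

\end{document}
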